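\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Log}{Log}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the rank bounds behind HODLR2D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article gives a short proof of the theorem of Kandappan, Gujjula and Ambikasaran on the rank of the logarithmic interaction between two boxes in the plane. We expand a continuous branch of the kernel in powers of a Cayley transform. One such series handles an entire edge sharing box, which therefore needs no subdivision, and the same series handles far field and vertex sharing boxes. For $N$ uniformly located charges of total absolute strength $Q$, and potentials of accuracy $\epsilon\le Q/e$, we obtain rank $\Oc(R(N)\log(Q/\epsilon))$. Here $R(N)$ is $1$, $\log N$ or $\sqrt N$ for far field, vertex sharing or edge sharing boxes. This implies the original bound $\Oc(R(N)\log(R(N)Q/\epsilon))$. The proof uses only the power series of $\log(1-\tau)$.

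\smallskip
\noindent\textbf{Key words.} Hierarchical matrices, Low-rank approximations, Logarithmic kernel, Cayley transform, Weak admissibility
\end{abstract}

\maketitle

\section{Introduction}

This article concerns the matrix with entries $\log(w_i-z_j)$, which maps $N$ charges in one box of the plane to their potentials in another. Such matrices are the off-diagonal blocks in two dimensional $N$-body problems, integral equations and radial basis function interpolation, and the cost of a hierarchical algorithm depends on their numerical ranks. We give one short argument that bounds the rank when the boxes are separated, share a vertex or share an edge.

The compression of separated interactions goes back to the tree code of Barnes and Hut~\cite{BH} and the Fast Multipole Method of Greengard and Rokhlin~\cite{GR}. Hackbusch, Khoromskij and Kriemann~\cite{HKK} then showed that adjacent intervals in $1$D can also be compressed, and Xia~\cite{Xia} studied neighboring domains in $2$D. Kandappan, Gujjula and Ambikasaran~\cite[Theorem~3.2]{KGA} proved that, for uniformly located charges of total absolute strength $Q$, accuracy $\epsilon$ is attained with rank
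\begin{equation}\label{eq:old}
\Oc\big(R(N)\log(R(N)Q/\epsilon)\big),
\end{equation}
where $R(N)=1$, $\log N$ and $\sqrt N$ in the three respective positions. Their HODLR2D format rests on this theorem. Later work covers general kernels in $d$ dimensions~\cite{KKA} and random particles~\cite{SA}. The arguments in~\cite{KGA,KKA,SA} cut the source box into pieces separated from the targets and approximate each piece on its own. In~\cite{KGA} this takes two different hierarchical subdivisions, each with its own enclosing circles and error count. The one for a shared edge has on the order of $\sqrt N$ pieces.

Our proof differs in the following ways.
\begin{enumerate}
\item The expansion variable is the Cayley transform $(b-u)/(b+u)$. The series converges whenever a line separates the charge from the targets, however small the gap.
\item A shared edge needs a single series. Its ratio is at most $1-c/\sqrt N$ for a constant $c>0$, and this is where the factor $\sqrt N$ comes from.
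\item The geometry enters through one inequality, $\abs{x}\le b\le L\re x$. Each of the three cases is only a choice of $b$ and $L$.
\end{enumerate}

The ingredients are classical. The real part of our series is the expansion of the planar Green's function in bipolar coordinates; see~\cite{MF} for these coordinates. Powers of a Cayley transform underlie Smith's method for Sylvester equations~\cite{Smith}, and M\"obius maps solve Zolotarev's problem for two disks~\cite{Starke}. Beckermann and Townsend~\cite{BT} and Townsend and Wilber~\cite{TW} use such rational functions to bound the singular values of Cauchy matrices. The closest work in this direction is that of Webb~\cite{Webb}, who treats analytic kernels, including $\log(x+y)$ on a positive interval, by contour integrals and Zolotarev functions. At a shared vertex we let $b$ range over dyadic scales, an idea that corresponds to the L-shaped shells of~\cite{KGA}. Our contribution is the observation that this one elementary series yields the whole theorem.

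In summary, the article offers the following.
\begin{itemize}
\item A self-contained proof of all three cases of~\eqref{eq:old}, without the factor $R(N)$ inside the logarithm (Section~\ref{sec3}).
\item An entrywise version with explicit constants, valid for any arrangement of the charges once those nearest to the target box are counted separately (Theorem~\ref{thm}).
\item The resulting cost bound for HODLR2D with the logarithmic kernel on an equispaced grid (Section~\ref{sec4}).
\end{itemize}

\section{Preliminaries}\label{sec2}

\subsection{Notations}
A box is a closed square in $\Cb$. The box $B_1$ has side $a$ and contains $N\ge3$ charges $q_j$ at points $z_j$, with $Q=\sum_j\abs{q_j}>0$. The box $B_2$ may have any size and contains $M$ arbitrary targets $w_i$, none of which coincides with a charge. We consider three positions.
\begin{enumerate}[(i)]
\item \textbf{One box away:} $\dist(B_1,B_2)\ge a$. Here $R(N)=1$.
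\item \textbf{Vertex sharing:} the boxes have parallel sides and meet only in a common vertex. Here $R(N)=\log N$.
\item \textbf{Edge sharing:} the interiors are disjoint and $B_2$ contains an edge of $B_1$. Here $R(N)=\sqrt N$.
\end{enumerate}
Put $A_{ij}=\log(w_i-z_j)$ and $\phi=Aq$. As is implicit in the multipole expansions of~\cite{KGA}, the branch of the logarithm is continuous on the set of nonzero differences $w-z$ with $w\in B_2$ and $z\in B_1$. For the positions drawn in~\cite{KGA}, the principal branch has this property. We write $\Log$ for the principal branch. The logarithm in~\eqref{eq:old} is understood to be at least $1$.

\subsection{Uniformly located charges}
\begin{definition}\label{def:unif}
The charges are \textbf{uniformly located} if, for a constant $C\ge1$ independent of $N$, at most $C\,R(N)$ of them are at distance less than $a/(C\sqrt N)$ from $B_2$.
\end{definition}
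The term is not formally defined in~\cite{KGA}. The proof there uses it to say that the subdivision contains no charges beyond level $\log_4N+\text{constant}$, which means that \emph{no} charge is within distance $a/(C\sqrt N)$ of $B_2$. Definition~\ref{def:unif} is thus a weaker hypothesis. It also admits equispaced grids that have points on the boundary of $B_1$.

\section{Rank of the three interactions in \texorpdfstring{$2$}{2}D}\label{sec3}

We first expand the kernel and then apply the expansion to the columns of $A$. For $b>0$, let
\[
t_b(u)=\frac{b-u}{b+u}.
\]

\begin{lemma}[Cayley expansion]\label{lem}
Let $L,\lambda\ge1$ and $p=\lceil 2L\lambda\rceil$. If $\re w\ge0$ and
\begin{equation}\label{eq:cond}
\abs{x}\le b\le L\re x,
\end{equation}
then $\Log(w+x)$ differs by less than $e^{-\lambda}$ from
\begin{equation}\label{eq:approx}
\Log(b+w)+\Log\frac{b+x}{2b}-\sum_{k=1}^{p}\frac{t_b(w)^k\,t_b(x)^k}{k}.
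\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=t_b(w)t_b(x)$. Since
\[
\abs{t_b(u)}^2=1-\frac{4b\re u}{\abs{b+u}^2},
\]
we have $\abs{\tau}<1$ on the connected set $\{\re w\ge0,\ \re x>0\}$. On this set, the identity $2b(w+x)=(b+w)(b+x)-(b-w)(b-x)$ gives
\[
\Log(w+x)=\Log(b+w)+\Log\frac{b+x}{2b}+\Log(1-\tau),
\]
because the two sides are continuous, have the same exponential and agree at $w=x=b$.

By~\eqref{eq:cond}, $\abs{b+x}\le2b$, and so $\abs{t_b(x)}^2\le1-(\re x)/b\le1-1/L\le e^{-1/L}$. Hence $\abs{\tau}\le e^{-\eta}$ with $\eta=1/(2L)$. As $p\eta\ge\lambda\ge1$, truncating the series of $\Log(1-\tau)$ after $p$ terms leaves an error of at most
\[
\frac1p\sum_{k>p}e^{-k\eta}=\frac{e^{-p\eta}}{p(e^\eta-1)}<\frac{e^{-p\eta}}{p\eta}\le e^{-\lambda}.\qedhere
\]
\end{proof}

\begin{theorem}[Rank of the three interactions]\label{thm}
In the setting of Section~\ref{sec2}, let $\lambda\ge1$ and $0<h\le a$, and let $m$ be the number of charges at distance less than $h$ from $B_2$. There is a matrix $\tilde A\in\Cb^{M\times N}$, independent of $q$, such that
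\[
\max_{i,j}\big|A_{ij}-\tilde A_{ij}\big|<e^{-\lambda}
\qquad\text{and}\qquad
\rank\tilde A\le m+9\rho\lambda,
\]
where
\begin{enumerate}[(i)]
\item $\rho=1$ for boxes that are one box away,
\item $\rho=\log_2(4a/h)$ for vertex sharing boxes,
\item $\rho=a/h$ for edge sharing boxes.
\end{enumerate}
In particular, if the charges are uniformly located, then for every $\epsilon>0$ there is a matrix $\tilde A$ with $|\phi_i-(\tilde Aq)_i|<\epsilon$ for all $i$ and
\begin{equation}\label{eq:new}
\rank\tilde A\in\Oc\big(R(N)\max\{1,\log(Q/\epsilon)\}\big).
\end{equation}
The implied constant depends only on $C$. Since $R(N)\ge1$, this gives~\eqref{eq:old}.
\end{theorem}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=1]
\begin{scope}
\draw[dashed] (0,-1.2)--(0,1.2);
\draw (-2.4,-0.6) rectangle (-1.2,0.6);
\draw (0,-0.6) rectangle (1.2,0.6);
\fill (0,0) circle (0.05);
\node at (-1.8,0) {$B_1$};
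\node at (0.6,0) {$B_2$};
\node at (-0.6,-1.6) {(i) One box away};
\end{scope}
\begin{scope}[xshift=4.4cm]
\draw[dashed] (0,-1.2)--(0,1.2);
\draw (0,0)--(-0.85,0.85)--(-1.7,0)--(-0.85,-0.85)--cycle;
\draw (0,0)--(0.85,0.85)--(1.7,0)--(0.85,-0.85)--cycle;
\fill (0,0) circle (0.05);
\node at (-0.85,0) {$B_1$};
\node at (0.85,0) {$B_2$};
\node at (0,-1.6) {(ii) Vertex sharing};
\end{scope}
\begin{scope}[xshift=8.8cm]
\draw[dashed] (0,-1.2)--(0,1.2);
\draw (-1.2,-0.6) rectangle (0,0.6);
\draw (0,-0.6) rectangle (1.2,0.6);
\fill (0,-0.6) circle (0.05);
\node at (-0.6,0) {$B_1$};
\node at (0.6,0) {$B_2$};
\node at (0,-1.6) {(iii) Edge sharing};
\end{scope}
\end{tikzpicture}
\caption{The coordinates used in the proof. The dot is the origin and the dashed line is the imaginary axis.}
\label{fig}
\end{figure}

\begin{proof}
Translate and rotate the plane as in Figure~\ref{fig}, so that $\re w\ge0$ on $B_2$ and $\re z\le0$ on $B_1$. With $x_j=-z_j$, we then have $A_{ij}=\gamma+\Log(w_i+x_j)$ for a constant $\gamma$. We choose a number $L\ge3$ and a nonempty set $S$ of scales, with $L\abs{S}\le3\rho$, such that each charge at distance at least $h$ from $B_2$ satisfies~\eqref{eq:cond} for some $b\in S$.

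\begin{enumerate}[(i)]
\item Let $0\in B_2$ and $-d\in B_1$ be a closest pair of points, where $d\ge a$. By convexity, $\re w\ge0$ on $B_2$ and $\re x_j\ge d$. Also $\abs{x_j}\le d+\sqrt2a\le3d$. Take $S=\{3d\}$ and $L=3$.

\item Put the origin at the shared vertex and a diagonal of $B_1$ on the negative real axis. Then $h\le\abs{x_j}\le2a$ and $\abs{x_j}\le\sqrt2\re x_j$. Take $L=3$, and let $S$ consist of those numbers $2a,a,a/2,\dots$ that are at least $h$, so that $\abs{S}\le\log_2(4a/h)$. The least $b\in S$ with $b\ge\abs{x_j}$ satisfies $b<2\abs{x_j}\le3\re x_j$.

\item Put the shared edge on the imaginary axis, with one end at the origin. Then $\re x_j\ge h$ and $\abs{x_j}\le3a$. Take $S=\{3a\}$ and $L=3a/h$.
\end{enumerate}

For each such charge, let $\tilde A_{ij}$ be $\gamma$ plus the expression~\eqref{eq:approx} with $w=w_i$, $x=x_j$ and the scale $b$ of that charge. Keep the other $m$ columns of $A$ unchanged. By Lemma~\ref{lem}, every entry of $A-\tilde A$ has modulus less than $e^{-\lambda}$. Each modified column is a linear combination of the functions
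\[
1,\qquad \Log(b+w),\qquad t_b(w)^k\qquad(b\in S,\ 1\le k\le p)
\]
evaluated at the targets. Since $p\le2L\lambda+1$ and $L\lambda\ge3$,
\[
\rank\tilde A\le m+1+\abs{S}(p+1)\le m+3L\abs{S}\lambda\le m+9\rho\lambda.
\]

For uniformly located charges, take $h=a/(C\sqrt N)$ and $\lambda=\max\{1,\log(Q/\epsilon)\}$. Then $m$ and $\rho$ are both $\Oc(R(N))$, and $|\phi_i-(\tilde Aq)_i|<Qe^{-\lambda}\le\epsilon$.
\end{proof}

\begin{remark}
Each column of $A$ is approximated only once, so errors from different scales are never added. The same bookkeeping would also remove the inner factor $R(N)$ from the argument of~\cite{KGA}. The role of the Cayley transform is to remove the subdivision along the edge and to reduce the three cases to one estimate.
\end{remark}

\begin{remark}\label{rem:real}
For the real kernel $\log\abs{w_i-z_j}$, use $\re\tilde A$. The error bound is unchanged and the rank at most doubles.
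\end{remark}

\begin{remark}
Suppose that the charges are drawn independently and uniformly from $B_1$, and take $h=a/\sqrt N$. The expected value of $m$ is $0$, $\pi/4$ and $\sqrt N$ in the three cases. Thus~\eqref{eq:new} holds for the expected rank as well. See~\cite{SA} for results of this kind for general kernels.
\end{remark}

\section{Consequence for HODLR2D}\label{sec4}

Consider the kernel $\log\abs{w-z}$, with zero diagonal, on the cell centers of a $\sqrt N\times\sqrt N$ equispaced grid in the unit square, where $N$ is a power of $4$. Take a balanced quadtree whose leaves contain a bounded positive number of particles. The HODLR2D format~\cite[Section~4]{KGA} partitions the matrix into at most $5$ dense blocks per leaf and at most $15$ compressed blocks per box. Each compressed block couples two boxes of the same level that share a vertex or are one box away.

Every particle is at distance at least $h=1/(2\sqrt N)$ from each box that does not contain it. Theorem~\ref{thm} therefore applies with $m=0$. By Remark~\ref{rem:real}, every compressed block has an approximation of rank at most $18\lambda\log_2(4\sqrt N)$ with entrywise error less than $e^{-\lambda}$. The blocks are disjoint, so this error bound holds for the whole matrix. Summing over the $\Oc(\log N)$ levels, we find that for $\epsilon\le Q/e$ there is a HODLR2D representation that gives all potentials to accuracy $\epsilon$, with storage and matrix-vector product cost
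\[
\Oc\big(N\log^2(N)\log(Q/\epsilon)\big).
\]
For fixed $Q/\epsilon$, this saves a factor $\log\log N$ over the estimate in~\cite{KGA}. Like Theorem~\ref{thm}, it is an existence statement, and it does not bound the ranks returned by adaptive cross approximation.

\section{Conclusion}

We have derived the far field, vertex sharing and edge sharing rank bounds for the planar logarithmic kernel from one series in a Cayley transform. For uniformly located charges, the far field takes one short series, a shared vertex takes $\Oc(\log N)$ short series, and a shared edge takes one series that is longer by a factor $\Oc(\sqrt N)$. The argument relies on the logarithm turning a product into a sum. It does not replace the subdivision methods of~\cite{KKA,SA} for general kernels or higher dimensions.

\end{document}
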